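\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Sharp independence thresholds for Laplace transform asymptotics and large deviations of longest success runs in fair trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Konstantopoulos, Liu and Yang obtained Laplace transform asymptotics and two large deviation principles for the longest head run $L(n)$ in $n$ independent coin tosses. For a fair coin, we determine how far independence can be weakened to $k$-wise independence in these results. The threshold for $\E e^{\lambda L(n)}$ is an explicit multiple of $\log_2 n$ for $\lambda<0$, an explicit fraction of $n$ for $0<\lambda<\ln2$, $n-(1+o(1))\sqrt{2n\ln n}$ for $\lambda=\ln 2$, and $n-o(n)$ for larger $\lambda$. The two principles are guaranteed exactly when $k/\log n\to\infty$ and $k/n\to1$, respectively. For $k$ of order $\log n$ we find the exact worst-case exponent of the upper tail and, outside a countable set of levels, of the lower tail. The main tool is a construction of $k$-wise independent tosses whose longest run is at most $(\frac12+o(1))k$ with high probability as $k\to\infty$, uniformly in $n$.

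\vspace*{2mm}
\noindent{\footnotesize{\em AMS subject classification.} Primary 60F10; secondary 60E15, 60C05, 60G70.\\
{\em Keywords and phrases.} Longest run, $k$-wise independence, large deviation principle, Laplace transform, Erd\H{o}s--R\'enyi law.}
\end{abstract}

\section{Introduction}
A classical way to tell a record of real coin tosses from an invented one is to look at its longest stretch of heads. If $L(n)$ is the length of that stretch in $n$ independent tosses of a fair coin, then, by the law of Erd\H{o}s and R\'enyi \cite{ER}, $L(n)$ is asymptotic to its nominal value
\[
\ell=\ell(n):=\log_2 n .
\]
Its fluctuations are described in \cite{GSW} and its tails in \cite{MWW}. Konstantopoulos, Liu and Yang \cite{KLY} found three regimes for its Laplace transform $\E e^{\lambda L(n)}$. For a fair coin, with $\lambda=s\ln2$, their theorem reads
\begin{equation}\label{KLY}
\log_2\E\,2^{sL(n)}\sim
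\begin{cases}
s\,\ell(n), & s<1,\ s\ne0,\\
2\,\ell(n), & s=1,\\
(s-1)\,n, & s>1.
\end{cases}
\end{equation}
They also proved two large deviation principles (LDPs). The LDP \emph{near the nominal value} is for $L(n)/\ell$, with speed $\ell$ and rate $(x-1)\ln2$ on $[1,\infty)$. The LDP \emph{away from the nominal value} is for $L(n)/n$, with speed $n$ and rate $x\ln 2$ on $[0,1]$. Both rates are infinite elsewhere. Later work treats other speeds \cite{LY16} and Markov chains \cite{LY18}.

We ask how much independence these results need. Let $\A(n,k)$ be the set of laws on $\{0,1\}^n$ under which any $k$ or fewer coordinates are independent fair bits; a one stands for a head. Given integers $1\le k_n\le n$, we call an asymptotic statement about $L(n)$ \emph{guaranteed} if it holds for every sequence of laws $\P_n\in\A(n,k_n)$. Let $H(\delta)=-\delta\log_2\delta-(1-\delta)\log_2(1-\delta)$. Put $\kappa_*(\sigma)=2$ for $0<\sigma\le1$, and
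\[
\kappa_*(\sigma)=\max\Big\{2,\ \max_{j\in\mathbb Z,\ 1\le j<\sigma}\ \frac{2(j+1)(\sigma/j-1)}{\log_2(2^{\sigma/j}-1)}\Big\},\qquad \sigma>1 .
\]

\begin{theorem}\label{T1}
For $k_n$-wise independent fair tosses and fixed $s$, the following hold.

\noindent(i) Negative regime: for $s<0$, \eqref{KLY} is guaranteed if and only if
\[
\liminf_{n\to\infty} k_n/\ell(n)\ge\kappa_*(|s|).
\]
(ii) Positive subcritical regime: for $0<s<1$, define $\alpha(s)\in(0,1)$ by $H(\alpha(s)/2)=s$. Then \eqref{KLY} is guaranteed if $\liminf k_n/n>\alpha(s)$, and is not guaranteed if $\liminf k_n/n<\alpha(s)$.

\noindent(iii) Critical regime: for $s=1$, \eqref{KLY} is guaranteed if and only if
\[
\limsup_{n\to\infty}\frac{n-k_n}{\sqrt{2n\ln n}}\le1 .
\]
(iv) Supercritical regime: for $s>1$, \eqref{KLY} is guaranteed if and only if $k_n/n\to1$.
\end{theorem}

The subcritical regime of \cite{KLY} thus splits at $s=0$, where the independence needed jumps from logarithmic to linear. Part (i) rests on our main result, which identifies the worst possible tails. For $\kappa>0$ define
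\begin{align*}
J_\kappa^+(x)&=\max\Big\{0,\ xH\Big(\min\Big\{\frac{\kappa}{2x},\frac12\Big\}\Big)-1\Big\}, && x>1,\\
J_\kappa^-(x)&=\inf_{0<\delta\le1}\ \Big\lfloor\frac{\kappa}{2\delta x}\Big\rfloor\,\big(1-xH(\delta)\big), && 0<x<1 .
\end{align*}

\begin{theorem}\label{T2}
Suppose that $k_n/\ell(n)\to\kappa\in(0,\infty)$.

\noindent(i) For $x>1$,
\[
\max_{\P\in\A(n,k_n)}\P\big(L(n)\ge x\ell\big)=n^{-J^+_\kappa(x)+o(1)} .
\]
(ii) For $0<x<1$,
\[
\max_{\P\in\A(n,k_n)}\P\big(L(n)<x\ell\big)\ge n^{-J^-_\kappa(x)+o(1)},
\]
with equality whenever $\kappa/(2x)$ is not an integer.
\end{theorem}

For independent tosses the probability in (ii) is $\exp(-n^{1-x+o(1)})$. The usual moment bound for the number of all-heads blocks gives the exponent $\lfloor\kappa/(2x)\rfloor(1-x)$, which in general is not sharp. For $\kappa=2$ and $x=0.6$ it gives $0.4$, whereas $J_2^-(0.6)=1-0.6H(5/6)\approx0.61$.

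The lower bound in (ii) comes from a construction whose simplest case is the following example.

\begin{theorem}\label{T3}
For all sufficiently large $k$ and every $n$, there is $\P\in\A(n,k)$ with
\[
\P\Big(L(n)\le \frac k2+2\sqrt{k\ln k}\Big)\ge1-\frac1k .
\]
\end{theorem}

Under this law each window of length $k$ is still all heads with probability $2^{-k}$, and $n$ may be arbitrarily large. The next corollary shows that the constant $\frac12$ cannot be lowered.

\begin{corollary}[Erd\H{o}s--R\'enyi law]\label{C1}
For fair tosses, the convergence $L(n)/\ell\to1$ in probability is guaranteed if and only if $\liminf k_n/\ell\ge2$.
\end{corollary}

\begin{corollary}[LDP near the nominal value]\label{C2}
For fair tosses, this LDP is guaranteed if and only if $k_n/\ell\to\infty$.
\end{corollary}

\begin{corollary}[LDP away from the nominal value]\label{C3}
For fair tosses, this LDP is guaranteed if and only if $k_n/n\to1$.
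\end{corollary}

\begin{remark}[Earlier work on limited independence]
We know of no earlier study of the large deviations of $L(n)$ under $k$-wise independence. The closest work is by Benjamini, Gurel-Gurevich and Peled \cite{BGP}. They consider the tribes event, that one of many \emph{disjoint} blocks of length $m$ is all ones, and place the independence that forces its sharp threshold between a constant multiple of $m$ and $2m$. They also double the order of independence by letting independent blocks share a random variable, an idea related to our proof of Theorem~\ref{T3}. For general read-once DNF formulas see \cite{DETT}. Twice the width is also the order of independence in Sheshadri's hitting theorem for spread set systems \cite{Sh}, whose proof uses the same expansion of the all-ones indicator as our Lemma~\ref{Ltails}(b).

Examples built from disjoint blocks lose a factor of two for runs, since a word with no all-ones block of length $m$ may contain a run of length $2m-2$. The sharp lower-tail exponent requires us to treat all overlapping windows at once.
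\end{remark}

Section~\ref{Sest} collects estimates for the distribution of $L(n)$. Section~\ref{Scon} contains the construction and the proofs of Theorems~\ref{T2} and~\ref{T3} and Corollary~\ref{C1}. We prove Theorem~\ref{T1} in Section~\ref{Slap} and the other two corollaries in Section~\ref{Sldp}. Section~\ref{Sopen} lists open problems.

We write $\E_0$ and $\|\cdot\|_q$ for expectation and norms under the uniform law on a cube, $\one$ for an all-ones word, and $\delta_\one$ for its indicator. A law lies in $\A(n,k)$ if and only if $\E Q=\E_0Q$ for all polynomials $Q$ of degree at most $k$. The characters $\prod_{i\in S}(2y_i-1)$ form an orthonormal basis. On $\{0,1\}^m$, let $e_d$ be the sum of the characters of degree $|S|=d$, so that
\[
|e_d|\le e_d(\one)=\E_0e_d^2=\binom md,\qquad \sum_{d=0}^me_d=2^m\delta_\one .
\]
The class $\A(n,k)$ shrinks as $k$ grows. We may therefore lower $k_n$ when proving a guarantee, and raise it along a subsequence when refuting one. Positive constants $c,C$ may change from line to line and depend only on their subscripts.

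\section{Estimates for the distribution}\label{Sest}
We first need a function that is peaked at $\one$ and orthogonal to polynomials of low degree. Multiplying such a function by the parity $e_m$ gives a low-degree approximation of the AND function. These approximations are classical \cite{KLS,BCWZ}, but we need the correct constant in the exponent, which matches the lower bound of \cite{BMTW}. We therefore give a proof. It uses the standard bounds \cite[Ch.~10, Lemma~7]{MS}
\begin{equation}\label{binom}
\frac{2^{NH(i/N)}}{\sqrt{8i(1-i/N)}}\le\binom Ni\le\frac{2^{NH(i/N)}}{\sqrt{2\pi i(1-i/N)}},\qquad0<i<N .
\end{equation}

\begin{lemma}\label{Lpeak}
There is an absolute constant $C_0$ with the following property. Let $1\le k\le N$ and $m=N+1$. There is $f:\{0,1\}^m\to\R$, orthogonal to all polynomials of degree at most $k$, such that $f(\one)=1$ and, for $y\neq\one$,
\[
|f(y)|\le\epsilon(m,k):=C_0\sqrt{N/k}\;2^{-N(1-H(k/2N))}\le C_0\sqrt{N/k}\;e^{-(N-k)^2/2N}.
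\]
\end{lemma}

\begin{proof}
The last inequality is Pinsker's. Put $d=N-k$ and
\[
P(w)=(1+w)^{N+d}(1-w)^{N-d}=\sum_{i=0}^{2N}P_iw^i .
\]
On $[-1,1]$, the function $h=\sqrt P$ attains its maximum $h_*=2^{N(1-H(k/2N))}$ at $d/N$. Since $(\ln h)''\le-N/4$,
\begin{equation}\label{gauss}
h(v)\le h_*\,e^{-N(v-d/N)^2/8}.
\end{equation}
If $d<\sqrt N$, then $h_*\le e^{d^2/N}\le e$, and $f=e_m$ will do. Assume from now on that $g:=d/\sqrt N\ge1$.

Let $G(z)=\sum_{i=0}^NP_{2i}z^i$. Since $2G(w^2)=P(w)+P(-w)$, the polynomial $G$ is divisible by $(1-z)^k$. Hence
\[
W(z)=\int_z^1G(v)\,dv=\sum_{i=0}^mW_iz^i
\]
is divisible by $(1-z)^{k+1}$, and $W_{i+1}=-P_{2i}/(i+1)$. A beta integral and \eqref{binom} give
\begin{equation}\label{W0}
W_0=\int_{-1}^1|w|P(w)\,dw\ge\int_{-1}^1wP(w)\,dw
=\frac d{N+1}\cdot\frac{2^{2N+1}}{(2N+1)\binom{2N}k}\ge\frac{c\,d\sqrt k\,h_*^2}{N^2}.
\end{equation}
For a word $y$ with exactly $i$ zeros, set $f(y)=W_i\big/\big(W_0\binom mi\big)$. Then $f(\one)=1$. If $|S|=r\le k$, then
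\[
\sum_yf(y)\prod_{a\in S}(1-y_a)=\frac1{W_0\binom mr}\sum_iW_i\binom ir=0,
\]
because $W^{(r)}(1)=0$. This proves the orthogonality.

Next we show that
\begin{equation}\label{coef}
|P_{2i}|\le Cg\,h_*\binom Ni,\qquad 0\le i\le N.
\end{equation}
This is clear for $i=0,N$. For other $i$, apply Cauchy's formula on the circle $w=\sqrt r\,e^{\mathrm i\psi}$ with $r=i/(N-i)$. On this circle $|1\pm w|^2=(1+r)(1\pm a\cos\psi)$, where $a=2\sqrt{i(N-i)}/N$. Thus $|P(w)|=(1+r)^Nh(a\cos\psi)$. With $b=a\sqrt N$, \eqref{binom} gives $r^{-i}(1+r)^N=2^{NH(i/N)}\le\sqrt2\,b\binom Ni$. By \eqref{gauss},
\[
|P_{2i}|\le\sqrt2\,h_*\binom Ni\cdot\frac b{2\pi}\int_0^{2\pi}e^{-(b\cos\psi-g)^2/8}\,d\psi .
\]
If $b\le4g$, the last factor is at most $4g$. If $b>4g$, the range $|\cos\psi|\le\frac12$ contributes $O(1)$ to it, by the substitution $v=b\cos\psi$, and the remaining range contributes at most $be^{-b^2/128}=O(1)$. This proves \eqref{coef}.

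Finally, if $y$ has $i+1$ zeros, then \eqref{W0} and \eqref{coef} give
\[
|f(y)|=\frac{|P_{2i}|}{m\binom NiW_0}\le\frac{C\sqrt{N/k}}{h_*}.\qedhere
\]
\end{proof}

Let $M(m,k)$ be the largest probability of $\one$ under a law in $\A(m,k)$; it equals $2^{-m}$ for $m\le k$. The upper bound in the next lemma is from \cite[Theorem 23]{BGP}. Peled, Yadin and Yehudayoff \cite{PYY} proved a lower bound, but it loses an exponential factor when $k$ is proportional to $m$, which is the range we need.

\begin{lemma}\label{LM}
For $1\le k<m$,
\begin{equation}\label{Mfine}
\frac{2^{-m}}{\epsilon(m,k)}\le M(m,k)\le\Big(\sum_{i\le k/2}\binom mi\Big)^{-1}.
\end{equation}
Consequently, uniformly in $k,m\ge1$,
\begin{equation}\label{Mlog}
\log_2M(m,k)=-mH\big(\min\{k/2m,1/2\}\big)+O(\log(m+1)).
\end{equation}
\end{lemma}

\begin{proof}
For the lower bound, use the density $1+f/\epsilon(m,k)$ with $f$ from Lemma~\ref{Lpeak}. For the upper bound, let $Q=\sum_{i\le k/2}e_i$. Under any law in $\A(m,k)$ we have $Q(\one)^2\,\P(\one)\le\E Q^2=\E_0Q^2=Q(\one)$. Formula \eqref{Mlog} follows from \eqref{Mfine} and \eqref{binom}, since rounding $k/2$ or replacing $m$ by $m-1$ changes $mH(k/2m)$ by $O(\log m)$.
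\end{proof}

\begin{lemma}\label{Ltails}
Let $1\le m\le n$ and $B=\lfloor n/m\rfloor$.

\noindent(a) We have
\[
1-(1-M(m,k))^B\le\max_{\P\in\A(n,k)}\P(L(n)\ge m)\le(n-m+1)M(m,k).
\]
(b) Suppose that $B\ge2^m$. Fix an integer $r\ge1$ and let $j_d=\min\{r,\lfloor k/2d\rfloor\}$. For every $\P\in\A(n,k)$,
\[
\P(L(n)<m)\le C_r\,m^{2r}\sum_{d=1}^m\Big(\binom md\Big/B\Big)^{j_d}.
\]
\end{lemma}

\begin{proof}
Fix $B$ disjoint blocks of $m$ consecutive coordinates. In (a), the upper bound is a union bound. For the lower bound, give the blocks independent copies of a law attaining $M(m,k)$, and fill the remaining places with independent fair bits.

For (b), let $S_d$ be the sum of $e_d$ over the blocks. If $L(n)<m$, then $\sum_{d=0}^me_d$ vanishes on every block, so $S_1+\dots+S_m=-B$. Hence $|S_d|\ge B/m$ for some $d\ge1$.

Fix $d$ and write $j=j_d$, $b=\binom md$. We may assume $j\ge1$. Since $2jd\le k$, we have $\E S_d^{2j}=\E_0S_d^{2j}$. In the expansion of this moment, a term vanishes if some block occurs exactly once. Also $\E_0|e_d|^a\le b^{a-1}$ for $a\ge2$. The terms involving $i\le j$ distinct blocks therefore contribute at most $C_rB^ib^{2j-i}\le C_r(Bb)^j$. Markov's inequality gives $\P(|S_d|\ge B/m)\le C_rm^{2j}(b/B)^j$. Now sum over $d$.
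\end{proof}

\section{Trials without long runs}\label{Scon}
The idea is to take independent tosses and replace each long run by a \emph{signed} combination of words without long runs, in a way that polynomials of low degree cannot detect. We then show that the resulting measure is nonnegative. The replacement rule is a signed analogue of the resampling of Moser and Tardos \cite{MT}. The positivity proof is the induction familiar from the local lemma and from lattice gases \cite{SS}.

Let $m\ge2$ and $t\ge1$ be integers. Call $\phi:\{0,1\}^m\to\R$ a \emph{$(t,\eta)$-kernel} if $\phi(\one)=0$, $|\phi|\le\eta$, and
\begin{equation}\label{kernel}
\sum_y\phi(y)Q(y)=Q(\one)\qquad\text{whenever }\deg Q<t .
\end{equation}
In Lemmas~\ref{LPhi}--\ref{Ldual} we fix such a kernel and assume that
\[
\Theta:=\frac1{128\,m^2\eta}\ge1 .
\]

\begin{lemma}\label{LPhi}
For each $R\ge m$ there is $\Phi_R:\{0,1\}^R\to\R$ such that:

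\noindent(a) $\Phi_R$ vanishes on words containing $m$ consecutive ones;

\noindent(b) $\sum_y\Phi_R(y)Q(y)=Q(\one)$ whenever $\deg Q<t$;

\noindent(c) $\|\Phi_R\|_q\le8\cdot2^{-R/m}\|\phi\|_q$ for $q=2$ and $q=\infty$.
\end{lemma}

\begin{proof}
Start from the all-ones word of length $R$, with weight $1$. As long as the word has an all-ones window of length $m$, overwrite the leftmost such window by a word $z\ne\one$, and multiply the weight by $\phi(z)$. Each step adds a zero and removes none, so the procedure stops. Let $\Phi_R(y)$ be the total weight of the histories ending in $y$. Then (a) is clear. By \eqref{kernel}, summing over $z$ at any one step preserves the weighted sum of a polynomial of degree less than $t$. This gives (b).

Consider a history with $a$ steps, whose windows start at $1=i_1<\dots<i_a$. Window $b+1$ starts just after the last zero written at step $b$. Hence $i_{b+1}-i_b\le m$, and there are at most $m^{a-1}$ possible sequences of starting points. The last zero of the final word is at a position at most $am$ and is followed by fewer than $m$ ones, so $a\ge\lfloor R/m\rfloor$.

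The starting points and the final word $y$ determine the history. Indeed, step $b<a$ wrote $y_{i_b},\dots,y_{i_{b+1}-1}$ followed by ones, and step $a$ wrote $y_{i_a},\dots,y_{i_a+m-1}$. The weight thus has modulus at most $\eta^{a-1}|\phi(y_{i_a},\dots,y_{i_a+m-1})|$. Since $m\eta\le\frac12$,
\[
\|\Phi_R\|_q\le\|\phi\|_q\sum_{a\ge\lfloor R/m\rfloor}(m\eta)^{a-1}\le8\cdot2^{-R/m}\|\phi\|_q .\qedhere
\]
\end{proof}

From now on an \emph{interval} is a set $I\subset\{1,\dots,n\}$ of at least $m$ consecutive integers. Let $I^+$ be $I$ together with its neighbours in $\{1,\dots,n\}$. For $\omega\in\{0,1\}^n$, let $\chi_I(\omega)$ be the indicator that $\omega$ vanishes on $I^+\setminus I$, and put
\[
w_I(\omega)=\chi_I(\omega)\Phi_{|I|}(\omega_I),\qquad
u_I(\omega)=w_I(\omega)-\chi_I(\omega)\delta_\one(\omega_I).
\]
The subtracted term is the indicator that $I$ is a maximal run of $\omega$. Call two intervals $I,I'$ \emph{separated} if $I^+\cap I'=\emptyset$; this relation is symmetric. With $\F$ ranging over families of pairwise separated intervals, define
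\[
U_i=\sum_{|\F|=i}\ \prod_{I\in\F}u_I,\qquad \rho_\theta=\sum_{i\ge0}\theta^iU_i .
\]
In particular $U_0=1$.

\begin{lemma}\label{Lrho}
(a) For $i\ge1$, we have $\E_0[U_iQ]=0$ whenever $\deg Q<it$.

\noindent(b) For $-\Theta\le\theta\le1$, $\rho_\theta$ is a probability density with respect to the uniform law.

\noindent(c) The density $\rho_1$ vanishes on $\{L(n)\ge m\}$.
\end{lemma}

\begin{proof}
Take a family $\F$ of size $i$ and a monomial of degree less than $it$. Some $I\in\F$ contains fewer than $t$ of its variables. Neither $\chi_I$ nor the other factors $u_{I'}$ depend on $\omega_I$. Summing over $\omega_I$ gives zero by Lemma~\ref{LPhi}(b). This proves (a), and shows that $\E_0\rho_\theta=1$.

Fix $\omega$, and let $\nu$ be the number of its maximal runs of length at least $m$. These runs are pairwise separated, and each has $u_I(\omega)=-1$ and $w_I(\omega)=0$. All other intervals have $u_I(\omega)=w_I(\omega)$. If $w_I(\omega)\ne0$, then $\omega$ vanishes on $I^+\setminus I$ and $\omega_I$ has no $m$ consecutive ones, so $I$ is separated from all $\nu$ runs. The sum defining $\rho_\theta$ therefore factorizes:
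\begin{equation}\label{factor}
\rho_\theta(\omega)=(1-\theta)^\nu Z_n,\qquad
Z_b:=\sum_{\F\text{ within }\{1,\dots,b\}}\ \prod_{I\in\F}\theta\,w_I(\omega),
\end{equation}
with $0^0=1$. This proves (c).

Put $Z_{-1}=Z_0=1$ and $\gamma=2^{-1/(2m)}$. Then $1-\gamma\ge1/(4m)$ and $|w_I|\le8\eta\gamma^{2|I|}$. We claim that $Z_b\ge\gamma Z_{b-1}>0$ for $0\le b\le n$ and $|\theta|\le\Theta$. This is true for $b=0$. For $b\ge1$,
\[
Z_b=Z_{b-1}+\theta\sum_{R=m}^bw_{\{b-R+1,\dots,b\}}(\omega)\,Z_{b-R-1}.
\]
By induction $0<Z_{b-R-1}\le\gamma^{-R}Z_{b-1}$, so
\[
\frac{Z_b}{Z_{b-1}}\ge1-\frac{8\Theta\eta}{1-\gamma}\ge1-\frac1{4m}\ge\gamma .
\]
The claim and \eqref{factor} prove (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $t=\lfloor k/2\rfloor+1$ and $m=t+\lfloor2\sqrt{k\ln k}\rfloor$. Take $f$ from Lemma~\ref{Lpeak}, with $t-1$ in place of $k$. Then $\phi=\delta_\one-f$ is a $(t,\eta)$-kernel with $\eta=k^{-4+o(1)}$. Hence $\Theta\ge k$ for large $k$. Let $\P$ have density
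\[
\frac{\Theta\rho_1+\rho_{-\Theta}}{\Theta+1}.
\]
The coefficient of $U_1$ in this density is zero. Since $k<2t$, Lemma~\ref{Lrho}(a) shows that $\P\in\A(n,k)$. By Lemma~\ref{Lrho}(c), $\P(L(n)\le m-1)\ge\Theta/(\Theta+1)\ge1-1/k$.
\end{proof}

When $k\ge2t$, the higher terms $U_i$ can no longer be ignored, and we need to know their size.

\begin{lemma}\label{Lmom}
Let $\beta\ge\max\{\|\phi\|_2,2^{-m/2}\}$. For $i\ge1$ and even $q\ge2$,
\[
\|U_i\|_q\le C_{i,q}\,m^{2i}(1+n\beta^2)^{i/2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{LPhi}, we have $\E_0u_I=0$, $|u_I|\le1$, and
\[
\|u_I\|_2\le8\beta\,2^{-|I|/m}+2^{-|I|/2}\le10\beta\,2^{-|I|/m}.
\]
Expand $\E_0U_i^q$ as a sum over lists of $iq$ intervals. Join two entries $I,I'$ of a list when $I^+$ meets $(I')^+$. The expectation factorizes over connected components, and it vanishes if some component is a single entry.

Consider a connected list $I_1,\dots,I_a$ with $a\ge2$ and total length $T$. By H\"older's inequality and $|u_I|\le1$,
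\[
\Big|\E_0\prod_{b=1}^au_{I_b}\Big|\le\prod_{b=1}^a\|u_{I_b}\|_2^{2/a}\le100\,\beta^2\,2^{-2T/(am)} .
\]
There are at most $T^{a-1}$ choices for the lengths, and at most $n(5T)^{a-1}$ choices for the positions. Summing over $T$, the connected lists of size $a$ contribute at most $C_am^{2a}n\beta^2$ in absolute value.

A partition of the $iq$ entries without singletons has at most $iq/2$ parts. Summing over such partitions gives $\E_0U_i^q\le C_{i,q}m^{2iq}(1+n\beta^2)^{iq/2}$.
\end{proof}

We now use two published facts. The first is linear programming duality \cite[Proposition 4]{BGP}: for an event $E$, the maximum of $\P(E)$ over $\A(n,k)$ equals the minimum of $\E_0Q$ over polynomials $Q$ of degree at most $k$ that dominate the indicator of $E$ on the cube. The second is the hypercontractive inequality $\|Q\|_2\le e^k\|Q\|_1$ for $\deg Q\le k$ \cite[Theorem 9.22]{OD}.

\begin{lemma}\label{Ldual}
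Let $\beta$ be as in Lemma~\ref{Lmom}, let $q\ge2$ be even, and let $j\ge0$ be an integer with $k<(2j+2)t$. Then
\[
\max_{\P\in\A(n,k)}\P(L(n)<m)\ge c_{j,q}\,e^{-2k/q}\,m^{-4j}(1+n\beta^2)^{-j}.
\]
\end{lemma}

\begin{proof}
Let $Q$ have degree at most $k$ and dominate the indicator of $\{L(n)<m\}$. By Lemma~\ref{Lrho},
\[
1\le\E_0[\rho_1Q]\le\E_0[(\rho_1+\rho_{-1})Q]=2\sum_{i=0}^j\E_0[U_{2i}Q]\le2\|Q\|_{q/(q-1)}\sum_{i=0}^j\|U_{2i}\|_q .
\]
Since $Q\ge0$, interpolation gives $\|Q\|_{q/(q-1)}\le\|Q\|_1^{1-2/q}\|Q\|_2^{2/q}\le e^{2k/q}\,\E_0Q$. Lemma~\ref{Lmom} and duality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Put $m=\lceil x\ell\rceil$. Part (i) follows from Lemma~\ref{Ltails}(a) and \eqref{Mlog}, because $1-(1-M)^B\ge\frac12\min\{1,BM\}$.

For the lower bound in (ii), fix $\delta\in(0,1]$ and set
\[
j=\lfloor\kappa/(2\delta x)\rfloor,\qquad d=\lfloor\delta m\rfloor,\qquad a=\lfloor m^{3/4}\rfloor,\qquad t=d-a .
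\]
Take $f$ from Lemma~\ref{Lpeak}, with $m-1-a$ in place of $k$. It involves only characters of degree at least $m-a$, so $e_mf$ has degree at most $a$. Hence $e_mf\,e_d$ involves only characters of degree at least $t$. It follows that, for large $n$,
\[
\phi=\delta_\one-e_mf\,e_d\Big/\binom md
\]
is a $(t,\eta)$-kernel with $\eta=e^{-\sqrt m/3}$, and $\Theta\ge1$. Moreover $|\phi|\le|e_d|/\binom md$, so we may take $\beta=\binom md^{-1/2}$. Then $1+n\beta^2=n^{1-xH(\delta)+o(1)}$.

Since $\kappa<(2j+2)\delta x$, we have $k_n<(2j+2)t$ for large $n$. Lemma~\ref{Ldual} gives
\[
\max_{\P\in\A(n,k_n)}\P(L(n)<m)\ge n^{-j(1-xH(\delta))-2\kappa/(q\ln2)+o(1)} .
\]
As $q$ and $\delta$ are arbitrary, the lower bound follows.

For the upper bound, suppose that $\kappa/(2x)$ is not an integer. Apply Lemma~\ref{Ltails}(b) with a fixed $r$ such that $r(1-x)\ge J^-_\kappa(x)$. Let $d_n$ index the largest term in the sum. It suffices to consider subsequences along which $d_n/m\to\delta\in[0,1]$ and $j_{d_n}=j$ is constant. Along such a subsequence the bound is $n^{-j(1-xH(\delta))+o(1)}$, so we must show that
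\begin{equation}\label{need}
j(1-xH(\delta))\ge J^-_\kappa(x).
\end{equation}
This is clear if $j=r$. Otherwise $k_n<2(j+1)d_n$, and so $\kappa\le2(j+1)\delta x$. If $\delta<1$, then $\lfloor\kappa/(2\delta'x)\rfloor\le j$ for every $\delta'\in(\delta,1]$, and \eqref{need} follows on letting $\delta'\downarrow\delta$. If $\delta=1$, then $\lfloor\kappa/(2x)\rfloor\le j$ because $\kappa/(2x)$ is not an integer, and \eqref{need} again follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
For sufficiency we may assume that $k_n/\ell\to2$. Apply Theorem~\ref{T2}, noting that $J_2^-(x)\ge1-x$ for $\frac12<x<1$ and $J_2^+(x)=x-1$ for $1<x<2$. Conversely, if $\liminf k_n/\ell<\kappa<2$, apply Theorem~\ref{T3} with $k=\lfloor\kappa\ell\rfloor$ along a subsequence.
\end{proof}

\begin{remark}\label{Rbias}
Theorem~\ref{T3} also holds for $k$-wise independent trials with success probability $p<\frac12$. Take the Bernoulli$(p)$ product law as reference measure, and multiply $w_I(\omega)$ by $(p/(1-p))^z$, where $z$ is the number of zeros in $\omega_I$. This factor restores the cancellation in Lemma~\ref{Lrho}(a). Since it is at most $1$, the proofs of (b) and (c) are unchanged.
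\end{remark}

\section{Laplace transform asymptotics}\label{Slap}
We treat the negative regime first, then the positive subcritical and supercritical regimes, and finally the critical one. The constant $\kappa_*$ comes from the following calculation.

\begin{lemma}\label{Lkappa}
Let $\kappa,\sigma>0$. Then $J_\kappa^-(x)\ge\sigma(1-x)$ for all $x\in(0,1)$ if and only if $\kappa\ge\kappa_*(\sigma)$.
\end{lemma}

\begin{proof}
The inequality fails somewhere exactly when there are $x\in(0,1)$, $\delta\in(0,1]$ and an integer $j\ge0$ with
\[
\kappa<2(j+1)\delta x,\qquad j(1-xH(\delta))<\sigma(1-x).
\]
The second condition forces $j<\sigma$. It then says that $x$ is less than $(\sigma-j)/(\sigma-jH(\delta))$, a number in $(0,1]$. Failure is thus equivalent to
\begin{equation}\label{fail}
\kappa<\max_{0\le j<\sigma}\ \sup_{0<\delta\le1}\ \frac{2(j+1)(\sigma-j)\,\delta}{\sigma-jH(\delta)} .
\end{equation}
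The term $j=0$ equals $2$. For $j\ge1$, put $a=\sigma/j>1$ and $b=\log_2(2^a-1)>0$. The maximum of $b\delta+H(\delta)$ is $\log_2(1+2^b)=a$, and it is attained in $(0,1)$. Hence $\sup_\delta\delta/(a-H(\delta))=1/b$, and the right side of \eqref{fail} is $\kappa_*(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(i)]
Let $\sigma=-s$. For sufficiency we may assume that $k_n/\ell\to\kappa=\kappa_*(\sigma)\ge2$. Corollary~\ref{C1} gives $\E2^{-\sigma L(n)}\ge n^{-\sigma+o(1)}$. Given $\epsilon>0$, choose $0=x_0<x_1<\dots<x_r<x_{r+1}=1$ with gaps at most $\epsilon$, so that $\kappa/(2x_i)$ is not an integer for $1\le i\le r$. By Theorem~\ref{T2} and Lemma~\ref{Lkappa},
\[
\E2^{-\sigma L(n)}\le n^{-\sigma x_r}+\sum_{i=1}^rn^{-\sigma x_{i-1}}\P(L(n)<x_i\ell)\le n^{-\sigma+\sigma\epsilon+o(1)} .
\]
Letting $\epsilon\downarrow0$ gives \eqref{KLY}.

Conversely, suppose that $\liminf k_n/\ell<\kappa<\kappa_*(\sigma)$. By Lemma~\ref{Lkappa}, some $x\in(0,1)$ satisfies $\sigma x+J^-_\kappa(x)<\sigma$. Along a subsequence, Theorem~\ref{T2}(ii) supplies laws in $\A(n,\lfloor\kappa\ell\rfloor)\subset\A(n,k_n)$ with $\E2^{-\sigma L(n)}\ge n^{-\sigma x-J^-_\kappa(x)+o(1)}$. These laws violate \eqref{KLY}.
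\end{proof}

For $s>0$, Lemma~\ref{Ltails}(a) shows that every law in $\A(n,k_n)$ satisfies
\begin{equation}\label{sum}
\E2^{sL(n)}\le1+\sum_{m=1}^n2^{sm}\min\{1,(n-m+1)M(m,k_n)\}.
\end{equation}
In the other direction, by \eqref{Mlog}, some law in $\A(n,k_n)$ satisfies
\begin{equation}\label{atom}
\E2^{sL(n)}\ge2^{sn}M(n,k_n)=2^{n(s-H(k_n/2n))+O(\log n)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T1}(ii) and (iv)]
If $0<s<1$ and $\liminf k_n/n<\alpha(s)$, then \eqref{atom} grows exponentially along a subsequence. If $s>1$ and $\liminf k_n/n<1$, its exponential rate exceeds $s-1$ along a subsequence. In both cases \eqref{KLY} fails.

Suppose that $0<s<1$ and that $k_n\ge\alpha n$ for large $n$, where $\alpha(s)<\alpha\le1$. The terms of \eqref{sum} with $m\le k_n$ add up to at most $\sum_m2^{sm}\min\{1,n2^{-m}\}=O(n^s)$. By \eqref{Mlog}, the other terms add up to at most $n^{O(1)}2^{-(H(\alpha/2)-s)k_n}=o(1)$. The lower bound $n^{s+o(1)}$ follows from Corollary~\ref{C1}.

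Finally, suppose that $s>1$ and $k_n/n\to1$. The first $k_n$ tosses are all heads with probability $2^{-k_n}$, and $M(m,k_n)\le2^{-\min\{m,k_n\}}$. Hence
\[
2^{(s-1)k_n}\le\E2^{sL(n)}\le1+n^22^{sn-k_n},
\]
which gives \eqref{KLY}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(iii)]
For sufficiency we may assume that $D:=n-k_n\sim\sqrt{2n\ln n}$. Consider the sets $I$ of consecutive positions with $n/2<|I|\le k_n-2$. There are at least $cn^2$ of them for large $n$. Each is a maximal run with probability at least $2^{-|I|-2}$, and these events are disjoint. Hence $\E2^{L(n)}\ge cn^2$.

In \eqref{sum}, the terms with $m\le k_n$ contribute at most $n^2$. Let $m=n-v$ with $0\le v<D$. By Stirling's formula, each of the $\lfloor\sqrt n/\ln n\rfloor$ largest integers $i\le k_n/2$ satisfies
\[
2^{-m}\binom mi\ge c\,n^{-1/2}e^{-(D-v)^2/2n},
\]
uniformly in $v$. Here we used $m-2i=D-v+O(\sqrt n/\ln n)$ and $D=O(\sqrt{n\ln n})$. By \eqref{Mfine},
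\[
2^mM(m,k_n)\le C(\ln n)\,e^{(D-v)^2/2n}\le C(\ln n)\,e^{D^2/2n}e^{-Dv/2n}.
\]
The remaining terms of \eqref{sum} therefore contribute at most
\[
C(\ln n)\,e^{D^2/2n}\sum_{v\ge0}(v+1)e^{-Dv/2n}\le Cn\,e^{D^2/2n}=n^{2+o(1)} .
\]
This proves \eqref{KLY}.

For necessity we may assume that $n-k_n\sim b\sqrt{2n\ln n}$ along a subsequence, with $b>1$. Let $r=\lfloor\sqrt n\rfloor$ and $m=n-2r$. Give the middle $m$ tosses a law attaining $M(m,k_n)$. Let the $r$ tosses at each end be fair and independent of everything else. The resulting law lies in $\A(n,k_n)$. By \eqref{Mfine} and Lemma~\ref{Lpeak},
\[
2^mM(m,k_n)\ge c\,e^{(m-1-k_n)^2/2(m-1)}=n^{b^2+o(1)} .
\]
Let $G$ be the number of consecutive heads adjoining the middle part on a given side. Then $\P(G=i)=2^{-i-1}$ for $0\le i<r$, so $\E2^G\ge r/2$. Consequently
\[
\E2^{L(n)}\ge(r/2)^2\,2^mM(m,k_n)\ge n^{1+b^2+o(1)},
\]
which violates \eqref{KLY}.
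\end{proof}

\section{Large deviations principles}\label{Sldp}
Both principles can now be read off from tail estimates.

\begin{proof}[Proof of Corollary~\ref{C2}]
If $k_n/\ell$ is bounded along a subsequence, Theorem~\ref{T2}(ii) gives laws with $\P(L(n)\le\ell/2)\ge n^{-O(1)}$ along it. This contradicts the LDP upper bound for the closed set $[0,\frac12]$, on which the rate is infinite.

Suppose that $k_n/\ell\to\infty$. For $0<x<1$ we may apply Theorem~\ref{T2}(ii) with arbitrarily large $\kappa$. Since $J^-_\kappa(x)\ge\lfloor\kappa/(2x)\rfloor(1-x)$,
\begin{equation}\label{left}
\ell^{-1}\ln\P(L(n)<x\ell)\to-\infty .
\end{equation}
For $x>1$, let $m=\lceil x\ell\rceil$ and $\mu=\lfloor n/m\rfloor2^{-m}$. For large $n$, disjoint blocks of length $m$ are uniform and pairwise independent. Bonferroni's inequalities give $\mu-\mu^2/2\le\P(L(n)\ge m)\le n2^{-m}$, so
\begin{equation}\label{right}
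\ell^{-1}\ln\P(L(n)\ge x\ell)\to-(x-1)\ln2 .
\end{equation}
The upper bound for closed sets follows from \eqref{left} and \eqref{right}. An open set containing a point $x\ge1$ contains intervals $[x',x'')$ with $1<x'<x''$ and $x'$ arbitrarily close to $x$. By \eqref{right}, $L(n)/\ell$ falls in such an interval with probability $n^{1-x'+o(1)}$. This gives the lower bound for open sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C3}]
If $k_n\le\alpha n$ along a subsequence, with $\alpha<1$, then \eqref{Mlog} gives laws with $\P(L(n)=n)\ge2^{-nH(\alpha/2)+o(n)}$. This contradicts the upper bound for the closed set $\{1\}$.

Suppose that $k_n/n\to1$. For $0<x<1$ and large $n$,
\[
2^{-\lceil xn\rceil}\le\P(L(n)\ge xn)\le n2^{-\lceil xn\rceil}.
\]
Since $0\le L(n)/n\le1$, the LDP follows from these tail estimates as in the previous proof.
\end{proof}

\section{Open problems}\label{Sopen}
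Two boundary cases are not settled here: the case $\liminf k_n/n=\alpha(s)$ in Theorem~\ref{T1}(ii), and the exact exponent in Theorem~\ref{T2}(ii) when $\kappa/(2x)$ is an integer. We expect both to depend on lower-order terms of $k_n$. It would also be interesting to know how much the correction $2\sqrt{k\ln k}$ in Theorem~\ref{T3} can be reduced.

Our sharp constants are for a fair coin. By Remark~\ref{Rbias}, the basic construction extends to success probabilities $p<\frac12$. For $p>\frac12$ the change of reference measure enlarges the weights, and a different kernel is needed. We leave open the analogues of $J^-_\kappa$ and $\kappa_*$ for $p\ne\frac12$.

\end{document}
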